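\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Smooth Value Functions without Bellman Completeness:}\\
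Minimax Batch Rates and the Optimal Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted value iteration is stable when the fit is an average, but averages cannot use more than two derivatives. Methods that use more have relied on regular dynamics, usually in the form of Bellman completeness. We assume only that the optimal action-value function $Q^*$ is $s$-H\"older on a $d$-dimensional domain. Rewards and transitions are otherwise arbitrary.

First, we determine the best accuracy of a fit that expands the supremum norm by at most $1+\delta$.

Second, we determine the minimax sample complexity of batch reinforcement learning. For $A$ actions, effective horizon $H$, H\"older constant $L\ge H$ and uniformly sampled transitions, estimating $Q^*$ to accuracy $\eps$ takes
\[
A\,H^{3+d/\min(s,\kappa)}\,L^{d/s}\,\eps^{-2-d/s}
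\]
samples, up to one logarithm. Here $\kappa=2$ on the torus and $\kappa=1$ on the cube. The exponent of $\eps$ is that of regression, while the exponent of $H$ saturates.

Finally, for every $s\ge1$ we give an online algorithm with regret $\widetilde O(\mathrm{poly}(H)\,T^{(s+d)/(2s+d)})$ in $T$ episodes. The exponent of $T$ is optimal. It improves on the exponent $(s+2d)/(2s+2d)$ known for H\"older-smooth decision processes, which was proved under a completeness assumption.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{A high-order fit need not be an unstable one}

Suppose that $f(0)$ is to be recovered from the values of $f$ at $\pm w$ and $\pm R$, with $w<R$. The formula
\[
(1+\delta)\,\frac{f(w)+f(-w)}2-\delta\,\frac{f(R)+f(-R)}2,
\qquad \delta=\frac{w^2}{R^2-w^2},
\]
is exact on cubics and has error $O(w^2R^2)$. It amplifies errors in the data by $1+2\delta$. The textbook choice $R=2w$ gives the factor $5/3$, and $H$ steps of value iteration may turn this into $(5/3)^H$. The choice $R=w\sqrt{H+1}$ gives $1+2/H$, whose $H$th power is bounded. The formula still has order four, but it now needs data on a scale $\sqrt H$ times finer than its own width.

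So high order and stability are compatible, at some cost in the horizon. Two questions follow.

\medskip
\noindent\textbf{Q1 (batch data).} If only $Q^*$ is smooth, can it be learned at the regression rate, and must every estimator pay this cost?

\noindent\textbf{Q2 (exploration).} Can the optimal regret rate for smooth bandits be attained in a decision process, where the learner does not choose where its data fall?
\medskip

The answer to both is yes.

\subsection{Two measures of difficulty}

In a discounted problem with discount $1-1/H$, let $n^*(\eps,\zeta)$ be the smallest number of uniformly sampled transitions from which some estimator finds $Q^*$ to uniform accuracy $\eps$ with probability $1-\zeta$. In an episodic problem with horizon $H$, let $\Reg(T)$ be the regret after $T$ episodes. Both are studied in the worst case over all processes whose $Q^*$ has H\"older constant at most $L$.

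This hypothesis is \emph{realizability}. It is much weaker than \emph{Bellman completeness}, which requires the Bellman operator to map a whole class of functions to smooth functions. Here the rewards, the transitions, and the value functions of suboptimal policies may all be discontinuous.

\subsection{Results}

Let $\kappa=2$ on the torus and $\kappa=1$ on the cube, and put $p=\min(s,\kappa)$.

\medskip
\noindent\textbf{A. Accuracy against expansion} (Lemma~\ref{lem:weights}, Proposition~\ref{prop:barrier}).
From data at spacing $w$ one can fit $s$-H\"older functions with expansion $1+\delta$ and error $O(\delta^{1-s/p}w^s)$, for $\delta\gtrsim w^p$. On the torus, for $s\ge2$, no linear or nonlinear fit does better, and at $\delta=0$ the order is at most two.

\medskip
\noindent\textbf{B. The batch minimax rate} (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
With $N=H^{d/p}(L/\eps)^{d/s}$,
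\[
\frac{ANH^3}{\eps^2}\log\frac1\zeta\ \lesssim\ n^*(\eps,\zeta)\ \lesssim\ \frac{ANH^3}{\eps^2}\log\frac{AN}\zeta .
\]
The problem is as hard as a tabular one with $N$ states. Regression would need only $(L/\eps)^{d/s}$ cells, and no amount of smoothness removes the extra factor $H^{d/\kappa}$. The greedy policy is also minimax optimal, up to the same logarithm (Corollary~\ref{cor:policy}).

\medskip
\noindent\textbf{C. The optimal regret exponent} (Theorem~\ref{thm:online}).
For $s\ge1$, with continuous states and with discrete or continuous actions,
\[
\E\Reg(T)=\widetilde O\Bigl((AH^{d+5})^{\frac s{2s+d}}\,L^{\frac d{2s+d}}\,T^{\frac{s+d}{2s+d}}\Bigr).
\]

\subsection{New and classical ingredients}

The stability of averagers is due to Gordon \cite{Gordon}. That an expansion $1+O(1/H)$ can be tolerated was observed by Tsitsiklis and Van Roy \cite{TVR} and by Zanette et al.\ \cite{LAVIER}, for features that admit suitable anchor states. Second-order saturation of positive operators goes back to Korovkin \cite{Korovkin}. Combining two bandwidths \cite{SS} and reproducing polynomials locally \cite{Wendland} are standard, and Lemma~\ref{lem:weights} is a quantitative use of both.

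The factor $H^3$ comes from the total-variance principle of \cite{AMK}. We implement it through an invariant set, so that it survives negative weights. Our lower bound hides the information in a small cap, as Zanette \cite{Zanette} did for linear features. What we add is the size of the cap for H\"older classes, its dependence on the boundary, and a matching estimator.

Online, the requirement that each observation be reused with total weight $1+O(1/H)$ comes from \cite{Jin}, and slowly growing batches come from \cite{ZZJ}. The main new ingredient is Lemma~\ref{lem:stream}, which meets this requirement while reproducing polynomials along an arbitrary sequence of points. Its phases resemble the determinant-doubling phases of \cite{APS}, with a zonotope in place of the ellipsoid.

\subsection{Relation to earlier work}

For Lipschitz $Q^*$, state aggregation gives regret $T^{(d+1)/(d+2)}$ without completeness \cite{SongSun,Sinclair,CK}. Kernel-based value iteration \cite{OS} also relies on averaging, and a recent analysis on H\"older spaces \cite{Qi} keeps to monotone averagers and accepts a second-order cap for the sake of stability.

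Results for higher smoothness restrict the dynamics. Fan et al.\ \cite{Fan} assume completeness. Maran et al.\ obtain the exponent $2+d/s$ with a generative model \cite{MaranC}, and regret bounds \cite{MaranA}, when the Bellman operator is bounded on a H\"older space. When it maps bounded functions to H\"older functions, they obtain regret $\mathrm{poly}(H)\,T^{(s+2d)/(2s+2d)}$ \cite{MaranB}. This is the best bound we know for that class. It leaves a gap to the bandit exponent $(s+d)/(2s+d)$ \cite{LWS,HKM}, which Theorem~\ref{thm:online} closes under a weaker hypothesis. For Mat\'ern kernels the bandit exponent is stated in \cite{VO}, assuming that rewards and transition densities lie in the kernel space; the general kernel question is posed in \cite{Vakili}.

Among results without completeness, Chen and Qi \cite{ChenQi} obtain regression rates for evaluating a fixed policy, and Xie and Jiang \cite{XJ} learn $Q^*$ in a general class at a slower rate. Both impose conditions on the transition law. For general linear classes, realizability alone leads to exponential lower bounds \cite{WAS,Zanette}. We know of no earlier result giving B, or giving C for $s>1$, from smoothness of $Q^*$ alone.

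\section{Setting and conventions}

\subsection{Smoothness}

We write $|\cdot|$ for the maximum norm, $k=\lceil s\rceil-1$, and $\Pk$ for the polynomials of degree at most $k$ in $d$ variables. Put $D=\dim\Pk$. The seminorm $\|f\|_s$ is the largest of the numbers
\[
\|\partial^\beta f\|_\infty\quad(1\le\|\beta\|_1\le k),
\qquad
\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{|x-y|^{s-k}}\quad(\|\beta\|_1=k).
\]
Functions on the torus are periodic functions on $\R^d$. Positive constants $c,C$ depend only on $s$ and $d$. Values range over $[0,H]$, and we assume $L\ge H$ throughout.

\subsection{The batch model}

The state space $\X$ is $\R^d/\mathbb Z^d$ or $[0,1]^d$, the actions are $[A]=\{1,\dots,A\}$, and $\gamma=1-1/H$ with $H\ge2$. A process is any measurable kernel that assigns to $(x,a)$ a law for the reward and next state $(r,x')\in[0,1]\times\X$. The function $Q^*$ is the unique bounded solution of
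\[
Q^*(x,a)=\E[r+\gamma V^*(x')\mid x,a],\qquad V^*(x)=\max_aQ^*(x,a).
\]
We assume $\|Q^*(\cdot,a)\|_s\le L$ for every $a$. The data are $n$ independent transitions $(x_i,a_i,r_i,x_i')$ with $(x_i,a_i)$ uniform. A stationary policy $\pi$ is $\eps$-optimal if $V^*-V^\pi\le\eps$ everywhere.

\subsection{The online model}

An episode has $H\ge1$ steps, with rewards in $[0,1]$ and kernels that may depend on the step $h$. States lie in $[0,1]^{d_1}$ and actions in $[0,1]^{d-d_1}\times[A]$, where $0\le d_1\le d$. A state-action pair is thus a pair $(z,a)\in[0,1]^d\times[A]$. We assume $\|Q_h^*(\cdot,a)\|_s\le L$ for all $h$ and $a$, and set $V^*_{H+1}=0$. Initial states are arbitrary. The regret is the sum over episodes of $V_1^*(x_1)-V_1^\pi(x_1)$, where $\pi$ is the policy of the episode.

In both models the \emph{gap} of an action is $V^*-Q^*$. By telescoping, $V^*-V^\pi$ is the expected sum of the gaps along a trajectory of $\pi$, discounted in the batch model.

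\subsection{Standard tools}

\begin{enumerate}[label=(T\arabic*),nosep]
\item \emph{Bretagnolle--Huber.} The two error probabilities of a test between $P_0$ and $P_1$ sum to at least $\frac12\exp(-\mathrm{KL}(P_1\|P_0))$.
\item \emph{Azuma--Hoeffding.} Let $\xi_i$ be martingale differences with $|\xi_i|\le H$. Let $g_i\in[-1,1]$ be predictable, with at most $m$ of them nonzero on every trajectory. Then $|\sum g_i\xi_i|\le H\sqrt{2mu}$ with probability at least $1-2e^{-u}$.
\item \emph{Auerbach.} A normed space of dimension $q$ has linear forms $\ell_1,\dots,\ell_q$ with $\max_b|\ell_b(v)|\le\|v\|\le\sum_b|\ell_b(v)|$.
\item \emph{Sign patterns} \cite[Theorem 6.2.1]{Matousek}. Any $m\ge v$ polynomials of degree at most $q$, $q\ge1$, in $v$ real variables take at most $(50qm/v)^v$ sign vectors in $\{-1,0,1\}^m$.
\end{enumerate}

\subsection{A peaked bump}

Fix a smooth $\chi:\R^d\to[0,1]$ supported in $\{|y|<1\}$, with $\chi(0)=1$. Let $\psi(y)=(\|y\|_2^2/d)^{p/2}$. On the cube with $s>1$, take instead $\psi(y)=\sum_iy_i/d$ and consider only $y\ge0$. In every case $\psi$ is locally $s$-H\"older. The function $b=\chi(1-\psi)$ vanishes for $|y|\ge1$ and satisfies
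\begin{equation}\label{eq:bump}
b(0)=1,\qquad 0\le b(y)\le1-|y|^p/d\quad(|y|\le1),\qquad
\|b(\cdot/R)\|_s\le CR^{-s}\quad(R\le\tfrac14).
\end{equation}
This is where $\kappa$ comes from. A smooth function falls at most quadratically from an interior maximum, but it can fall linearly from a corner.

\section{Accuracy against expansion}

Partition $\X$ into cubic cells of side $w$, where $1/w$ is an integer.

\begin{lemma}[Nearly positive weights]\label{lem:weights}
Let $0<\delta\le1$ and $w\le c\,\delta^{1/p}$. Let each cell $I$ carry an arbitrary probability measure $\nu_I$. For every $x\in\X$ there are weights $\alpha_I(x)$, at most $C$ of them nonzero, such that $\sum_I|\alpha_I(x)|\le1+\delta$ and, for every $f$,
\[
\Bigl|f(x)-\sum_I\alpha_I(x)\,\nu_I(f)\Bigr|\le C\,\delta^{1-s/p}w^s\,\|f\|_s .
\]
\end{lemma}

\begin{proof}
On the torus we work with the periodic lift. Merging the weights of identified cells at the end does not increase their absolute sum.

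\emph{Step 1 (the positive part).} Let $I_0$ be the cell of $x$. On the cube put $\mu=\nu_{I_0}$. On the torus, for $\sigma\in\{\pm1\}^d$, let $z_\sigma$ be the barycentre of the measure on $I_0+w\sigma$. Then $\sigma_i(z_\sigma-x)_i\ge0$ for all $i$. For every $u\in\R^d$, matching $\sigma$ to the signs of $u$ gives $\langle u,z_\sigma-x\rangle\ge0$. Hence $x\in\conv\{z_\sigma\}$, and some mixture $\mu$ of these $2^d$ measures has barycentre $x$.

In both cases $\mu$ is supported within $2w$ of $x$, and $\mu(P)=P(x)$ for polynomials $P$ of degree below $\kappa$. If $s\le\kappa$, Taylor's theorem gives the error $Cw^s\|f\|_s$, and we are done.

\emph{Step 2 (the correction).} Let $s>\kappa$ and $R=w(C_1/\delta)^{1/\kappa}$, with $C_1$ a large constant. The hypothesis on $w$ ensures $kR\le1/2$. For $\|\beta\|_1\le k$ put
\[
P_\beta(y)=\bigl((y-x)/R\bigr)^\beta,\qquad e_\beta=P_\beta(x)-\mu(P_\beta).
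\]
By Step 1, $|e_\beta|\le(2w/R)^\kappa$.

Choose signs $\sigma_i$ such that the points $y_j=x+R(\sigma_ij_i)_i$, for $j\in\mathbb N_0^d$ with $\|j\|_1\le k$, lie in the domain. This simplex lattice is unisolvent for $\Pk$. So the matrix $(P_\beta(y_j))=(\sigma^\beta j^\beta)$ has an inverse of norm at most $C$. Let $\nu_j$ be the measure on the cell of $y_j$. The matrix $(\nu_j(P_\beta))$ differs from the previous one by $O(w/R)$, so for large $C_1$ its inverse is also bounded. We can therefore solve
\[
\sum_jt_j\nu_j(P_\beta)=e_\beta\quad\text{for all }\beta,
\qquad\text{with}\quad\sum_j|t_j|\le C(w/R)^\kappa\le\delta .
\]

\emph{Step 3 (the error).} The functional $\mu+\sum_jt_j\nu_j$ agrees on $\Pk$ with evaluation at $x$. Subtract from $f$ its Taylor polynomial at $x$. The error is then at most $C(w^s+\delta R^s)\|f\|_s\le C\delta^{1-s/\kappa}w^s\|f\|_s$.
\end{proof}

\begin{proposition}[No fit does better]\label{prop:barrier}
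Let $s\ge2$ and $0\le\delta\le1/(2d)$. Fix $n$ points of the torus and put $w=n^{-1/d}$. Let $\Pi$ map the values at these points to a function on the torus, and suppose that $\Pi$ is $(1+\delta)$-Lipschitz for the supremum norms. Then
\[
\sup_{\|f\|_s\le1}\|\Pi f-f\|_\infty\ge c\min\{w^2,\ \delta^{1-s/2}w^s\},
\]
where the right side is $cw^2$ for $\delta=0$.
\end{proposition}

\begin{proof}
By a volume count, some $x_0$ is at distance at least $w/4$ from all the points. Put
\[
R=\min\{1/4,\ w/\sqrt{32d\delta}\},\qquad \eta=w^2/(16dR^2).
\]
Then $R\ge w/4$ and $\eta\ge2\delta$. Let $f=cR^sb((\cdot-x_0)/R)$, so that $\|f\|_s\le1$. By \eqref{eq:bump}, its data are at most $(1-\eta)f(x_0)$ in absolute value. Hence $|\Pi f(x_0)-\Pi0(x_0)|\le(1-\eta/2)f(x_0)$. One of the functions $f$ and $0$ is therefore fitted with error at least $\eta f(x_0)/4\ge cw^2R^{s-2}$.
\end{proof}

On a regular grid, Lemma~\ref{lem:weights} attains this bound for $\delta\ge Cw^2$, and its Step 1 attains it for smaller $\delta$.

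\section{A constructive upper bound: stable value iteration}

Throughout this section and the next,
\[
N=N(\eps)=H^{d/p}(L/\eps)^{d/s}.
\]

\begin{theorem}[Batch upper bound]\label{thm:upper}
For $0<\eps\le H$ and $0<\zeta\le1/2$,
\[
n^*(\eps,\zeta)\le C\,\frac{ANH^3}{\eps^2}\log\frac{AN}\zeta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (the estimator).} With $C_2$ a large constant, put
\[
\delta=\frac1{2H},\quad \lambda=\frac\eps{12H^2},\quad
\frac1w=\bigl\lceil C_2H^{1/p}(L/\eps)^{1/s}\bigr\rceil,\quad
\iota=\log\frac{4A}{w^d\zeta},\quad m=\Bigl\lceil\frac{4\iota}{\lambda^2H}\Bigr\rceil .
\]
Take $n=2Aw^{-d}m$, which is of the stated order. By Chernoff's bound, a given pair $(I,a)$ of a cell and an action receives fewer than $m$ samples with probability at most $e^{-m/4}\le e^{-\iota}$. So with probability at least $1-\zeta/2$ every pair receives at least $m$. Condition on such a design, and keep the first $m$ samples of each pair. Write $\langle\cdot\rangle_{I,a}$ for the average over them.

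For each action, apply Lemma~\ref{lem:weights} to the empirical measures of the retained states. This gives weights $\alpha_I(x,a)$. Define
\[
(\B Q)(x,a)=\sum_I\alpha_I(x,a)\Bigl\langle r_i+\gamma\max_{a'}Q(x_i',a')\Bigr\rangle_{I,a}.
\]
This operator contracts the supremum norm by the factor $\gamma(1+\delta)\le1-1/(2H)$. The estimator $\widehat Q$ is its fixed point.

Put $q_i=Q^*(x_i,a_i)$ and $\bar q_{I,a}=\langle q_i\rangle_{I,a}$. For large $C_2$ the lemma gives
\begin{equation}\label{eq:bias}
\Bigl|\sum_I\alpha_I(x,a)\,\bar q_{I,a}-Q^*(x,a)\Bigr|\le CLH^{s/p-1}w^s\le\eta:=\frac{\lambda H}2 .
\end{equation}

\emph{Step 2 (concentration).} Let $y_i=r_i+\gamma V^*(x_i')\in[0,H]$ and $\xi_i=y_i-q_i$. The $\xi_i$ are independent and centred. Fix a sign and put $g_i=\pm1-2\lambda q_i$. Since $2\lambda H\le1$, we have $|g_i|\le2$. The number $t=\lambda g_i\xi_i/4$ satisfies $|t|\le1/4$ and $t^2\le\lambda^2\xi_i^2/4$. From $e^{t-t^2}\le1+t$ we get
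\[
\E\exp\bigl(\tfrac\lambda4(g_i\xi_i-\lambda\xi_i^2)\bigr)\le1 .
\]
By Markov's inequality, $\langle g_i\xi_i-\lambda\xi_i^2\rangle_{I,a}\le\lambda H$ except with probability $e^{-m\lambda^2H/4}\le e^{-\iota}$.

Take a union bound over signs and pairs, and use $y_i^2=q_i^2+2q_i\xi_i+\xi_i^2$ and $\langle q_i^2\rangle_{I,a}\ge\bar q_{I,a}^{\,2}$. With probability at least $1-\zeta/2$, for all $(I,a)$,
\begin{equation}\label{eq:conc}
|\langle\xi_i\rangle_{I,a}|-\lambda\langle y_i^2\rangle_{I,a}\le\lambda H-\lambda\bar q_{I,a}^{\,2}.
\end{equation}

\emph{Step 3 (an invariant set).} Let $u(q)=\lambda(12H^2-q^2)$ and
\[
\mathcal S=\{Q:\ |Q-Q^*|\le u(Q^*)\text{ pointwise}\}.
\]
Take $Q\in\mathcal S$ and $V=\max_aQ(\cdot,a)$. Both maps $q\mapsto q\pm u(q)$ are nondecreasing on $[0,H]$, so $|V-V^*|\le u(V^*)$. Also
\[
\gamma V^*(x_i')^2\ge(y_i-r_i)^2\ge y_i^2-2H .
\]
Together with \eqref{eq:conc}, this gives
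\begin{equation}\label{eq:cell}
\bigl|\langle\xi_i+\gamma(V-V^*)(x_i')\rangle_{I,a}\bigr|\le\lambda\bigl(12\gamma H^2+3H-\bar q_{I,a}^{\,2}\bigr).
\end{equation}
Fix $(x,a)$ and write $q=Q^*(x,a)$. By Cauchy--Schwarz and \eqref{eq:bias},
\[
\sum_I|\alpha_I|\,\bar q_{I,a}^{\,2}\ge(1-\delta)\Bigl(\sum_I\alpha_I\bar q_{I,a}\Bigr)^2\ge q^2-\delta H^2-2H\eta .
\]
Sum \eqref{eq:cell} with the weights $|\alpha_I|$ and add \eqref{eq:bias}:
\[
\begin{aligned}
|(\B Q)(x,a)-q|
&\le\eta+\lambda\bigl[(1+\delta)(12\gamma H^2+3H)-q^2+\delta H^2+2H\eta\bigr]\\
&\le2\eta+\lambda\bigl[12H^2-6H+4H-q^2+H/2\bigr]\ \le\ u(q).
\end{aligned}
\]
So $\B$ maps the nonempty closed set $\mathcal S$ into itself. Its fixed point lies in $\mathcal S$, and $\|\widehat Q-Q^*\|_\infty\le12\lambda H^2=\eps$.
\end{proof}

\begin{remark}
The proof approximates only $Q^*$ and takes conditional expectations only of functions of $r$ and $V^*(x')$. The iterates need not be smooth, which is why completeness does not appear. Uniform sampling was used only to put $m$ samples in each cell. Any sampling density bounded below, known or not, gives the same rate.
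\end{remark}

\section{Lower bounds for every estimator}

\begin{theorem}[Batch lower bound]\label{thm:lower}
For $0<\eps\le cH$ and $0<\zeta\le1/8$,
\[
n^*(\eps,\zeta)\ge c\,\frac{ANH^3}{\eps^2}\log\frac1\zeta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (two value functions).} Let $x_\circ,x_+,x_-$ be the points with all coordinates equal to $1/4$, $1/2$ and $5/8$ respectively. Fix a smooth $g:\X\to[-1,1]$ that vanishes on $\{|x|\le1/4\}$ and has $g(x_\pm)=\pm1$. Choose $c_0\in(0,1/4]$ with $c_0\|g\|_s\le1/2$, and put $F=H/2+c_0Hg$. For $\theta\in\{0,1\}$ let
\[
Q_\theta(x,a)=F(x)+4\eps\theta\,b(x/R)\,\one\{a=1\},\qquad R=(C_3\eps/L)^{1/s}.
\]
For large $C_3$, \eqref{eq:bump} gives $\|Q_\theta(\cdot,a)\|_s\le L$. Since $\eps\le cH\le cL$, we may assume $R\le1/16$.

\emph{Step 2 (two processes).} The reward at $x$ is $F(x)/H$. States with $|x|\ge R$ are absorbing. For $|x|<R$ write $b=b(x/R)$, and move as follows.
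\begin{itemize}[nosep]
\item If $a\ne1$, go to $x_\circ$.
\item If $a=1$ and $b\le\gamma^2$, go to $0$ with probability $b/\gamma$, and otherwise to $x_\circ$.
\item If $a=1$ and $b>\gamma^2$, go to $0$ with probability $\gamma$, and to $x_\pm$ with probabilities $(1\pm\theta\omega)/(2H)$, where
\[
\omega=\frac{4\eps(b-\gamma^2)}{\gamma c_0}\le\frac{16\eps}{c_0H}\le1 .
\]
\end{itemize}
The function $V_\theta=\max_aQ_\theta(\cdot,a)$ equals $H/2+4\eps\theta$ at $0$, equals $H/2$ at $x_\circ$, and equals $H/2\pm c_0H$ at $x_\pm$. In the three cases, $\E[r+\gamma V_\theta(x')]$ is therefore
\[
\frac H2,\qquad\frac H2+4\eps\theta b,\qquad
\frac H2+4\gamma^2\eps\theta+\gamma\theta\omega c_0=\frac H2+4\eps\theta b .
\]
At absorbing states it is $F(x)$. So $Q_\theta$ solves the Bellman equation and is the optimal value function.

\emph{Step 3 (information).} The two processes differ only on the cap $\{a=1,\ b(x/R)>\gamma^2\}$. By \eqref{eq:bump}, $|x/R|^p\le2d/H$ there. The cap thus has probability at most $CR^dH^{-d/p}/A\le C/(AN)$. A transition from the cap contributes at most $\omega^2/H$ to the divergence. For the whole sample,
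\[
\mathrm{KL}(P_1\|P_0)\le\frac{Cn\eps^2}{ANH^3}.
\]
Since $\|Q_1-Q_0\|_\infty=4\eps$, an $\eps$-accurate estimator identifies $\theta$. By (T1), the divergence must be at least $\log(1/(4\zeta))\ge\frac13\log(1/\zeta)$.
\end{proof}

\begin{remark}
On the torus the bound holds for every design fixed in advance. Translate the construction uniformly at random, and choose the distinguished action at random. The expected number of design points in the cap is at most $Cn/(AN)$, so some choice has no more than this.
\end{remark}

\begin{corollary}[Policies]\label{cor:policy}
Let $A\ge2$, $0<\eps'\le cH$ and $\zeta\le1/8$. The number of samples needed to find an $\eps'$-optimal policy with probability $1-\zeta$ obeys the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\eps=\eps'/H$.
\end{corollary}

\begin{proof}
If $\|\widehat Q-Q^*\|_\infty\le\eps'/(2H)$, every greedy action has gap at most $\eps'/H$. The greedy policy is then $\eps'$-optimal.

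For the converse, use the construction above with $\eps=3\eps'/H\le1/4$. Let $x_\dagger$ have all coordinates $1/8$, and put $\chi_\dagger=\chi((\cdot-x_\dagger)/R)$. Change the transitions on $\{|x-x_\dagger|<R\}$, a set that no other state leads to. There, action $1$ goes to $0$ with probability $\chi_\dagger(x)$. The other actions go to $x_+$ with probability $2\eps\chi_\dagger(x)/(c_0H)$. The remaining mass goes to $x_\circ$. On this set the optimal values become
\[
Q_\theta(x,1)=\frac H2+4\gamma\eps\theta\chi_\dagger(x),\qquad
Q_\theta(x,a)=\frac H2+2\gamma\eps\chi_\dagger(x)\quad(a\ne1).
\]
They are admissible after increasing $C_3$, and the new transitions do not depend on $\theta$.

Finally, make the single state $x_\dagger$ absorbing, with rewards $Q_\theta(x_\dagger,a)-\gamma V_\theta(x_\dagger)$. These lie in $[\frac12-2\eps,\frac12+4\eps/H]\subset[0,1]$. The change affects neither $Q_\theta$ nor the law of the data. At $x_\dagger$, action $1$ is optimal exactly when $\theta=1$, the others are optimal exactly when $\theta=0$, and a wrong action has gap $2\gamma\eps\ge\eps$. An $(H\eps/3)$-optimal policy plays a wrong action there with probability at most $1/3$. It therefore identifies $\theta$, and Step 3 applies.
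\end{proof}

\section{The optimal regret exponent}

\begin{theorem}[Online upper bound]\label{thm:online}
Let $s\ge1$. There is an algorithm which, given $s,L,H,T$, satisfies on every process of the online model
\[
\E\Reg(T)\le C\,\log^{2+d/2}(2AHLT)\;(AH^{d+5})^{\frac s{2s+d}}\,L^{\frac d{2s+d}}\,T^{\frac{s+d}{2s+d}} .
\]
\end{theorem}

The exponent of $T$ cannot be improved even for $H=1$, either for continuous actions ($d_1=0$) or for finitely many actions ($d_1=d$, $A=2$); see \cite{LWS} and \cite{HKM}.

Lemma~\ref{lem:weights} is of no use here. The visited points need not surround the query, and they may lie close to the zero set of a polynomial. We must also control a different sum: the total weight that all later predictions put on one observation.

\subsection{Weights along an arbitrary sequence}

Fix $R\in(0,1]$ with $1/R$ an integer, and put
\[
J=\lceil HR^{-s}\rceil,\qquad\iota=\log(2AHT/R).
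\]
The \emph{grid} is $[0,1]^d\cap J^{-1}\mathbb Z^d$. For a grid point $z$, let $\phi(z)\in\mathbb Z^D$ list the monomials of degree at most $k$ in $Jz$. One coordinate of $\phi(z)$ is $1$, and all are at most $J^k$. Let $\G$ be the set of functions $\sign P$ on the grid, with $P\in\Pk$. Applying (T4) with the coefficients of $P$ as variables gives $\log|\G|\le C\iota$.

\begin{lemma}[Online weights]\label{lem:stream}
Let $z_1,\dots,z_n$, $n\le T$, be grid points in one cube of side $R$. There is a rule that uses only $z_1,\dots,z_t$ at time $t$ and does the following. It places $t$ in at most one \emph{batch}. It then either skips $t$, or chooses a completed batch $I_t\subset\{1,\dots,t-1\}$, an index $\tau_t<t$, a number $\rho_t\ge0$ and a function $g_t\in\conv\G$. For unskipped $t$ put
\[
\alpha_{ti}=\frac{\one\{i\in I_t\}}{|I_t|}+\rho_t\,g_t(z_i)\,\one\{i\le\tau_t\}.
\]
With sums over $t$ restricted to unskipped times,
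\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\sum_i\alpha_{ti}P(z_i)=P(z_t)$ for all $P\in\Pk$, and $|z_i-z_t|\le R/H$ for $i\in I_t$;
\item $\sum_t\rho_t\le1/H$, and $\sum_{t:\,i\in I_t}|I_t|^{-1}\le1+2/H$ for every $i$;
\item $\#\{\text{skipped times}\}+\sum_t|I_t|^{-1/2}\le C\sqrt{H^{d+1}\iota^{d+3}n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi_i=\phi(z_i)$, and let
\[
Z_t=\Bigl\{\sum_{i\le t}c_i\phi_i:\ |c_i|\le1\Bigr\},\qquad Z_0=\{0\}.
\]
Let $\|\cdot\|_{(t)}$ be the norm with unit ball $Z_t$ on the span of $Z_t$, extended by $+\infty$ outside that span.

\emph{Step 1 (phases).} A phase that begins after time $\tau$ is closed by the first $t$ with
\[
\sum_{i=\tau+1}^t\|\phi_i\|_{(\tau)}>1 .
\]
The closing time is skipped and joins no batch. The next phase begins after it, and the first phase begins after time $0$. We claim that there are at most $S:=\lceil C\iota\rceil$ phases.

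Let $Z$ be a symmetric convex body in a Euclidean space containing $\phi\ne0$. Its longest chord parallel to $\phi$ passes through the origin and has length $2\|\phi\|_2/\|\phi\|_Z$. Adding the segment $[-\phi,\phi]$ lengthens every parallel chord by $2\|\phi\|_2$. Hence
\begin{equation}\label{eq:vol}
\vol(Z+[-\phi,\phi])\ge(1+\|\phi\|_Z)\vol(Z).
\end{equation}
At most $D$ phases increase the dimension of the span. In any other closed phase, $Z_{i-1}\subset2Z_\tau$ for $\tau<i\le t$, so $\|\phi_i\|_{(i-1)}\ge\frac12\|\phi_i\|_{(\tau)}$. By \eqref{eq:vol}, the phase multiplies the volume within the span by at least $3/2$. This volume is at most $(2\sqrt D\,TJ^k)^D$. It is at least $1$, because independent integer vectors have Gram determinant at least $1$. So each dimension accounts for at most $C\iota$ phases, which proves the claim.

\emph{Step 2 (groups).} Put $\delta=1/(HS)$ and fix a phase beginning after $\tau\ge1$. Take the forms $\ell_b$ of (T3) for $\|\cdot\|_{(\tau)}$, and extend them linearly to $\R^D$. A point $z$ that does not close the phase has $1/T\le\|\phi(z)\|_{(\tau)}\le1$; the lower bound comes from the constant coordinate. Its \emph{label} consists of the integer $j$ with $2^{-j-1}<\|\phi(z)\|_{(\tau)}\le2^{-j}$, the integers
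\[
\bigl\lfloor2^{j+1}D\,\ell_b(\phi(z))/\delta\bigr\rfloor,
\]
and the integer parts of the coordinates of $z/(\delta R)$. Two points with the same label satisfy
\begin{equation}\label{eq:close}
\|\phi(z)-\phi(z')\|_{(\tau)}\le\delta\|\phi(z)\|_{(\tau)},\qquad|z-z'|\le\delta R\le R/H .
\end{equation}
For fixed $j$, each integer in the label ranges over an interval of length $O(1/\delta)$. So the label is determined by the signs of $O(1/\delta)$ polynomials in $z$ of degree at most $\max(k,1)$. By (T4) it takes at most $C\delta^{-d}$ values.

A \emph{group} is the set of non-closing times with a given phase and label. There are $O(\iota)$ phases and $O(\iota)$ values of $j$, so there are at most $M:=CH^d\iota^{d+2}$ groups.

\emph{Step 3 (batches and corrections).} Split each group, in order of arrival, into batches of sizes $m_l=\lceil H(1+1/H)^{l-1}\rceil$, $l\ge1$. Times in the first batch are skipped. For $t$ in a later batch, let $I_t$ be the preceding batch of its group, and let $\tau_t=\tau$ be the time after which its phase began. Put
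\[
v_t=\phi_t-\frac1{|I_t|}\sum_{i\in I_t}\phi_i,\qquad\rho_t=\|v_t\|_{(\tau)} .
\]
By \eqref{eq:close}, $\rho_t\le\delta\|\phi_t\|_{(\tau)}$.

The vectors $\sum_{i\le\tau}g(z_i)\phi_i$, $g\in\G$, lie in $Z_\tau$. Every linear form $\ell$ attains its maximum over $Z_\tau$ at one of them, namely for $g=\sign(\ell\circ\phi)$. So their convex hull is $Z_\tau$. We can therefore choose $g_t\in\conv\G$ with $v_t=\rho_t\sum_{i\le\tau}g_t(z_i)\phi_i$. Then $\sum_i\alpha_{ti}\phi_i=\phi_t$, which with \eqref{eq:close} proves (a).

\emph{Step 4 (sums).} In each phase the norms $\|\phi_t\|_{(\tau)}$ of the non-closing times sum to at most $1$. Hence $\sum_t\rho_t\le\delta S=1/H$. A batch is used only by the next batch of its group, and $m_{l+1}/m_l\le1+2/H$. This proves (b).

The number of skipped times is at most $\min\{n,HM+S\}\le C\sqrt{HMn}$. Each group has at most $CH\iota$ completed batches. By $m_{l+1}\le3m_l$ and Cauchy--Schwarz,
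\[
\sum_t|I_t|^{-1/2}\le3\sum_{I\text{ completed}}|I|^{1/2}\le C\sqrt{H\iota Mn}.
\]
This proves (c).
\end{proof}

\subsection{The algorithm}

Round the continuous coordinates of each state-action pair down to the grid, and partition $[0,1]^d$ into cubes of side $R$. For each step $h$, each $a\in[A]$ and each cube, the rounded visits form a \emph{stream}. We run the rule of Lemma~\ref{lem:stream} on every stream separately. Each past visit $i$ stores two numbers $\underline y_i$ and $\overline y_i$.

At step $h$, evaluate a candidate pair by treating it as the next point $t$ of its stream. If the rule would skip it, set
\[
\underline Q_h=0,\qquad\overline Q_h=H,\qquad\alpha_{ti}=0,\qquad\beta_t=H .
\]
Otherwise, with $C_4$ a large constant, put
\begin{equation}\label{eq:bonus}
\beta_t=C_4\Bigl[LR^s\Bigl(\frac1H+\tau_t\rho_t\Bigr)+H\sqrt{\frac\iota{|I_t|}}+H\rho_t\sqrt{\tau_t\iota}\Bigr]
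\end{equation}
and
\[
\begin{aligned}
\overline Q_h&=\clip\Bigl(\sum_i\bigl(\alpha_{ti}^+\,\overline y_i-\alpha_{ti}^-\,\underline y_i\bigr)+\beta_t\Bigr),\\
\underline Q_h&=\clip\Bigl(\sum_i\bigl(\alpha_{ti}^+\,\underline y_i-\alpha_{ti}^-\,\overline y_i\bigr)-\beta_t\Bigr).
\end{aligned}
\]
Here $\alpha^\pm$ are the positive and negative parts, and $\clip$ is the projection onto $[0,H]$.

The learner plays an action maximising $\overline Q_h$; by rounding, it suffices to search the grid. Only the pair played is appended to a stream. Let $\overline V_h$ and $\underline V_h$ be the values of $\overline Q_h$ and $\underline Q_h$ at that pair, with $\overline V_{H+1}=\underline V_{H+1}=0$. At the end of the episode, the visit at step $h$ stores
\[
\overline y=r_h+\overline V_{h+1},\qquad\underline y=r_h+\underline V_{h+1}.
\]
Stored numbers are never revised.

\subsection{Proof of Theorem~\ref{thm:online}}

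\emph{Step 1 (the good event).} For a visit $i$ at step $h$, let $y_i=r_i+V^*_{h+1}(x_i')$. Let $\xi_i$ be $y_i$ minus the value of $Q_h^*$ at the unrounded pair. These are martingale differences bounded by $H$.

The stream and the batch of a visit are decided before $\xi_i$ is drawn. So (T2) applies to the first $m$ members of the batch, if any, that is opened at a given step of a given episode. It also applies to the first $\tau$ visits of a given stream, with coefficients $g(z_i)$ for a given $g\in\G$. There are at most $HT^2+HAR^{-d}T|\G|\le e^{C\iota}$ such sums. With probability at least $1-1/(H^2T)$, therefore,
\begin{equation}\label{eq:good}
\Bigl|\sum_{i\in I}\xi_i\Bigr|\le CH\sqrt{|I|\iota},\qquad
\Bigl|\sum_{i\le\tau}g(z_i)\xi_i\Bigr|\le CH\sqrt{\tau\iota}
\end{equation}
for all streams, all completed batches $I$, all $\tau$ and all $g\in\G$. The second bound extends to $\conv\G$. We work on this event.

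\emph{Step 2 (valid intervals).} Consider an unskipped candidate. Subtract from $Q_h^*(\cdot,a)$ its Taylor polynomial of degree $k$ at a corner of the cube. On the cube the remainder is bounded by $CLR^s$ and is $CLR^{s-1}$-Lipschitz. By Lemma~\ref{lem:stream}(a), the weights reproduce $Q_h^*$ at the rounded points up to $CLR^s(1/H+\tau_t\rho_t)$. Rounding changes each value by at most $CL/J\le CLR^s/H$, and $\sum_i|\alpha_{ti}|\le1+\tau_t\rho_t$. Adding the noise bounds \eqref{eq:good}, we find that for large $C_4$,
\begin{equation}\label{eq:valid}
\Bigl|\sum_i\alpha_{ti}y_i-Q_h^*\Bigr|\le\beta_t
\end{equation}
at every unskipped candidate.

Suppose that $\underline y_i\le y_i\le\overline y_i$ for all visits of earlier episodes. Then \eqref{eq:valid} gives $\underline Q_h\le Q_h^*\le\overline Q_h$ at all candidates. Since the action played maximises $\overline Q_h$, we get $\underline V_h\le V_h^*(x_h)\le\overline V_h$. So the newly stored numbers also enclose $y_i$. By induction these inequalities always hold.

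\emph{Step 3 (the total bonus).} By Lemma~\ref{lem:stream}(b) and (c), the numbers $\beta_t$ of a stream with $n$ visits sum to at most
\[
C\bigl(LR^sn/H+\iota^{2+d/2}\sqrt{H^{d+3}n}\bigr).
\]
Each step has $AR^{-d}$ streams, with $T$ visits in all. By Cauchy--Schwarz, the total at each step is at most
\[
B:=C\Bigl(\frac{TLR^s}H+\iota^{2+d/2}\sqrt{AH^{d+3}R^{-d}T}\Bigr).
\]

\emph{Step 4 (propagation).} Summing over episodes, define
\[
W_h=\sum(\overline V_h-\underline V_h),\qquad U_h=\sum\bigl(\overline V_h-V_h^*(x_h)\bigr).
\]
Then $0\le U_h\le W_h$. Let $\Gamma_h$ be the sum of the gaps of the actions played at step $h$. By Lemma~\ref{lem:stream}(b), every visit $i$ satisfies
\[
\sum_t|\alpha_{ti}|\le1+\frac3H,\qquad\sum_t\alpha_{ti}^-\le\frac1H .
\]
At the pair played, $\overline Q_h-\underline Q_h\le\sum_i|\alpha_{ti}|(\overline y_i-\underline y_i)+2\beta_t$. Summing gives $W_h\le(1+3/H)W_{h+1}+2B$, and hence $W_h\le2e^3HB$.

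Similarly, \eqref{eq:valid} gives
\[
\overline Q_h-Q_h^*\le\sum_i\alpha_{ti}^+(\overline y_i-y_i)+\sum_i\alpha_{ti}^-(y_i-\underline y_i)+2\beta_t ,
\]
which is trivially true at skipped pairs as well. The left side sums to $U_h+\Gamma_h$. Therefore
\[
U_h+\Gamma_h\le\Bigl(1+\frac3H\Bigr)U_{h+1}+\frac1H(W_{h+1}-U_{h+1})+2B\le U_{h+1}+(6e^3+2)B .
\]
Summing over $h$ gives $\sum_h\Gamma_h\le CHB$.

\emph{Step 5 (conclusion).} The expected regret equals $\E\sum_h\Gamma_h$. Off the good event this sum is at most $H^2T$, which contributes at most $1$. Thus
\[
\E\Reg(T)\le C\Bigl(TLR^s+\iota^{2+d/2}\sqrt{AH^{d+5}R^{-d}T}\Bigr).
\]
Let $R_*=(AH^{d+5}/(TL^2))^{1/(2s+d)}$. The claimed bound is $TLR_*^s$ times a constant and the logarithmic factor. If $R_*\le1$, take $1/R=\lceil1/R_*\rceil$. If $R_*>1$, then $TLR_*^s\ge TH$ and the claim is trivial. \qed

\section{Consequences: learning without completeness}

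\paragraph{Smooth Bellman operators.}
Suppose that the Bellman operator maps each bounded $f$ to a function of H\"older norm $O(1+\|f\|_\infty)$, as in \cite{MaranB}. Then $L=O(H)$. Theorem~\ref{thm:online} gives the bandit exponent for this class, with polynomial dependence on $H$.

\paragraph{Mat\'ern kernels.}
Suppose that the mean rewards and the transition densities, as functions of the state-action pair, have norm $O(1)$ in the Mat\'ern space of non-integer order $\nu>1$. Then $Q_h^*$ has norm $O(H)$ in that space. It is the Sobolev space of order $\nu+d/2$, which embeds in the H\"older space of order $\nu$. We obtain regret $\widetilde O(\mathrm{poly}(H)\,T^{(\nu+d)/(2\nu+d)})$, the Mat\'ern case of the rate sought in \cite{Vakili}. The bound on $Q^*$ alone suffices.

\paragraph{What remains unproved.}
The batch bounds match in $A$, $H$, $L$ and $\eps$ up to the logarithm, and up to a constant when $\zeta\le1/(AN)$. The batch lower bound concerns data collected without adaptation. It does not show that the power of $H$ in Theorem~\ref{thm:online} is necessary, and online we claim optimality only in $T$. The constants depend on $s$ and $d$ and have not been optimised.

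\section{Open problems}

\begin{problem}[Adaptive data]
What is the optimal power of $H$ online, or with adaptive queries to a simulator? Does it still saturate as $s$ grows?
\end{problem}

\begin{problem}[Other domains]
On a Euclidean ball, the cap on which a linear function is within a factor $1-1/H$ of its maximum has volume of order $H^{-(d+1)/2}$. Is $(d+1)/2$ the exponent that replaces $d/\kappa$ for smooth convex domains and $s\ge2$?
\end{problem}

\begin{thebibliography}{99}
\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AMK} M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{CK} T. Cao, A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. NeurIPS, 2020.
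\bibitem{ChenQi} X. Chen, Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. ICML, 2022.
\bibitem{Fan} J. Fan, Z. Wang, Y. Xie, Z. Yang. A theoretical analysis of deep Q-learning. L4DC, 2020.
\bibitem{Gordon} G. J. Gordon. Stable function approximation in dynamic programming. ICML, 1995.
\bibitem{HKM} Y. Hu, N. Kallus, X. Mao. Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. \emph{Operations Research} 70, 2022.
\bibitem{Jin} C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
\bibitem{Korovkin} P. P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan, 1960.
\bibitem{LWS} Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to H\"older space. AISTATS, 2021.
\bibitem{MaranA} D. Maran, A. M. Metelli, M. Papini, M. Restelli. No-regret reinforcement learning in smooth MDPs. ICML, 2024.
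\bibitem{MaranB} D. Maran, A. M. Metelli, M. Papini, M. Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. NeurIPS, 2024.
\bibitem{MaranC} D. Maran, A. M. Metelli, M. Papini, M. Restelli. Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. COLT, 2024.
\bibitem{Matousek} J. Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{OS} D. Ormoneit, \'S. Sen. Kernel-based reinforcement learning. \emph{Machine Learning} 49, 2002.
\bibitem{Qi} Q. Qi. Deep Q-learning on H\"older spaces. arXiv:2606.16846, 2026.
\bibitem{SS} W. R. Schucany, J. P. Sommers. Improvement of kernel type density estimators. \emph{J. Amer. Statist. Assoc.} 72, 1977.
\bibitem{Sinclair} S. R. Sinclair, S. Banerjee, C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 3, 2019.
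\bibitem{SongSun} Z. Song, W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.
\bibitem{TVR} J. N. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning} 22, 1996.
\bibitem{Vakili} S. Vakili. Open problem: order optimal regret bounds for kernel-based reinforcement learning. COLT, 2024.
\bibitem{VO} S. Vakili, J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. NeurIPS, 2023.
\bibitem{WAS} G. Weisz, P. Amortila, C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
\bibitem{Wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{XJ} T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
\bibitem{Zanette} A. Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. ICML, 2021.
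\bibitem{LAVIER} A. Zanette, A. Lazaric, M. J. Kochenderfer, E. Brunskill. Limiting extrapolation in linear approximate value iteration. NeurIPS, 2019.
\bibitem{ZZJ} Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
\end{thebibliography}

\end{document}
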